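# Query Complexity of Detecting a Faint Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every pair among $n$ elements carries a noisy similarity score, and that we pay for each score we read. The scores follow a distribution $f_-$, except possibly inside one hidden cluster of $k$ elements, where they follow $f_+$. How many adaptive queries are needed to decide whether the cluster is present? Earlier work treats fixed $f_+$ and $f_-$. We let their squared Hellinger divergence $\mathcal H^2$ vanish as a power of $n$, with the likelihood ratio bounded, and determine the answer up to a factor $n^{o(1)}$ away from the phase boundaries.

Write $K=n/k$. Three non-adaptive tests, each valid in its own range, use about $K^2/\mathcal H^4$, $K^3/\mathcal H^2$ and $K^4/\mathcal H^2$ queries. We prove unconditionally that no adaptive algorithm beats the best of the three. Under the planted clique conjecture, no polynomial-time algorithm beats the better of the last two. The cost of efficient detection therefore jumps by a factor $K$ at $k^2\mathcal H^2=n$. For faint clusters in dense graphs we need the conjecture only at density $1/2$; in general we use it at all constant densities. Both characterizations extend to scores on $d$-element sets, where, under the hypergraph conjecture, the efficient query complexity is a staircase with $d$ steps.

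## 1. Introduction

Deciding whether a data set contains a cluster is a basic problem of unsupervised learning. Its standard models are the planted dense subgraph and the planted submatrix. When all the data are visible, both the statistical limits [2, 4] and the computational limits [3, 5, 10] of these models are known. In this paper the learner has to ask for the entries one at a time, and may choose each question after seeing the earlier answers.

**A Motivating Application: Screening with Weak Measurements.** A similarity score may be a crowd worker's judgment or the outcome of an interaction assay. Such scores are expensive, and a single one says little. One can spread the budget over many pairs, study a few elements closely, or measure a small group completely. One can also follow up on elements that look promising. We want to know which plan is best, and whether following up ever saves a polynomial factor.

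**Connection to planted clique.** Let $K=n/k$. Rácz and Schiffer [13] showed that detecting a planted $k$-clique takes $\tilde\Theta(K^2)$ adaptive queries. Huleihel, Mazumdar and Pal [7] considered fixed edge probabilities $p>q$ and obtained the bound $\tilde\Theta(K^2/\chi^4(p\|q))$. They also gave an efficient test with $\tilde O(K^3/\chi^2(p\|q))$ queries, and asked for the sharp condition on $n,k,p,q$ and the budget under which an efficient test exists.

The published evidence on that question concerns cliques and non-adaptive algorithms. Mardia, Asi and Chandrasekher [11] gave a reduction for certain structured query patterns. Mardia, Verchand and Wein [12] treated all non-adaptive patterns for low-degree tests. We answer the question at the level of exponents, for adaptive algorithms and for signals that vanish polynomially. Neither of the two formulas from [7] remains the right answer throughout this range.

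**Other Related Works.** Huleihel [6] studies non-adaptive detection of arbitrary planted subgraphs at constant density. Luo and Zhang [9] study fully observed tensors under the hypergraph planted clique conjecture.

We use several known tools. Truncated likelihood ratios appear in [2, 4]. Our moment estimates for edge counts follow the method of [8]. Replacing each vertex by a random block, and converting a bit into samples by rejection, come from [3, 5, 10]. Guessing a few clique vertices and then using eigenvalues goes back to [1]. For a fixed query pattern, [12] observes that the few heavily queried vertices are unlikely to be planted. An adaptive algorithm chooses these vertices from the data, and much of our work goes into handling this.

**Contributions.** We study the following problem, in which $d=2$ is the case of pairwise scores.

**Problem 1 (Cluster detection with queries).** Fix $d\ge2$. Every $d$-subset $e$ of $[n]$ has a score $w_e$. Under $\mathbb P_0$ the scores are independent with law $f_-$. Under $\mathbb P_1$ a uniformly random $k$-set $S$ is drawn, and the scores are then independent, with law $f_+$ if $e\subseteq S$ and $f_-$ otherwise. An algorithm knows $k,f_+,f_-$, reads at most $Q$ scores adaptively, and accepts or rejects. Its *advantage* is $\mathbb P_1(\text{accept})-\mathbb P_0(\text{accept})$.

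The distributions may depend on $n$. We assume throughout that $L=df_+/df_-$ is at most a constant $B$, and that
$$k=n^{\beta+o(1)},\qquad \mathcal H^2:=\tfrac12\,\mathbb E_{f_-}(\sqrt L-1)^2=n^{-\alpha+o(1)}$$
for constants $0<\beta<1$ and $\alpha\ge0$. This covers dense graphs, and sparse graphs with $p/q$ bounded. It is convenient to work with $s=\mathbb E_{f_-}(L-1)^2$, which satisfies
$$2\mathcal H^2\le s\le 8B\mathcal H^2,\qquad \mathbb E_{f_+}(L-1)=s,\qquad \mathbb E_{f_+}(L-1)^2\le Bs. \tag{1}$$

There is one natural test for each *level* $j\in\{0,\dots,d\}$. It looks for $j$-sets whose supersets have unusually high scores. With $x_+=\max(x,0)$, define
$$\delta_j=\alpha-(d-j)(2\beta-1),\qquad \tau_j=\begin{cases}0,&j\le1,\\ (\delta_j)_+/(j-1),&j\ge2,\end{cases}\qquad \theta_j=\alpha+(2d-j)(1-\beta)+\tau_j .$$
Call level $j$ *easy* if $\delta_j<0$, and *feasible* if $\delta_j<(j-1)_+\beta$. Put
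$$\theta_{\rm stat}=\min_{j\text{ feasible}}\theta_j,\qquad \theta_{\rm poly}=\min_{j\text{ easy}}\theta_j,$$
where an empty minimum is $\infty$. The pair $(\alpha,\beta)$ is *generic* if $\delta_j\ne0$ for all $j<d$ and $\delta_j\ne(j-1)\beta$ for all $j\ge2$. This excludes finitely many lines.

For $d=2$ the levels are as follows, where $\gg$ means larger by a power of $n$.

| Level | Test | Feasible when | Queries | Easy when feasible |
|---|---|---|---|---|
| 0 | total score | $k^4\mathcal H^2\gg n^2$ | $K^4/\mathcal H^2$ | yes |
| 1 | degrees | $k^2\mathcal H^2\gg n$ | $K^3/\mathcal H^2$ | yes |
| 2 | subset scan | $k\mathcal H^2\gg 1$ | $K^2/\mathcal H^4$ | no |

**Upper Bound (Algorithms).** Our tests generalize the degree and scan tests of [7, 11].

**Theorem 1.** *If level $j$ is feasible and $\theta>\theta_j$, a non-adaptive algorithm with at most $n^\theta$ queries has advantage $1-o(1)$. If level $j$ is easy, the algorithm runs in polynomial time and makes $O(K^{2d-j}\log^{j+2}n/\mathcal H^2)$ queries.*

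**Lower Bounds.** Our first main result needs no hardness assumption.

**Theorem 2.** *Let $(\alpha,\beta)$ be generic and $\theta<\theta_{\rm stat}$. Every randomized adaptive algorithm with at most $n^\theta$ queries has advantage $o(1)$.*

For the second, an *efficient* algorithm is a sequence of randomized polynomial-size circuits. We assume that $f_-$ can be sampled and $L$ evaluated efficiently.

**Hypothesis $\mathrm{PC}_d(\gamma)$.** Consider the random $d$-uniform hypergraph on $m$ vertices with edge probability $\gamma$, with or without a clique planted on a uniformly random set of size $\kappa_m$. For every $c>0$ and every sequence $\kappa_m\le m^{1/2-c}$, each efficient test between the two has advantage at most $1/2$ for all large $m$.

The case $\mathrm{PC}_2(1/2)$ is the usual planted clique conjecture. The version for all constant $\gamma$ is used in [5], and the hypergraph version at density $1/2$ in [9].

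**Theorem 3.** *Let $(\alpha,\beta)$ be generic, $\beta>1/2$ and $\theta<\theta_{\rm poly}$. Assume $\mathrm{PC}_d(\gamma)$ for every constant $\gamma\in(0,1/2]$. Then every efficient adaptive algorithm with at most $n^\theta$ queries has advantage $o(1)$. If $\sup L\to1$, it suffices to assume $\mathrm{PC}_d(1/2)$.*

The last condition holds for graphs with $q$ constant and $p-q\to0$. For $\beta\le1/2$ no level is easy.

As an example, take $d=2$ and $k=n^{0.6}$. As $\alpha$ crosses $0.2$, the efficient query complexity jumps from $n^{1.4}$ to $n^{1.8}$. At $\alpha=0.3$ it is $n^{1.9}$, while the unrestricted query complexity is $n^{1.4}$.

For general $d$, the efficient query complexity is $K^{d+\ell}/\mathcal H^2$, where $\ell\in\{1,\dots,d\}$ is the least integer with $(k^2/n)^\ell\mathcal H^2\gg1$.

**Organization.** Section 2 proves Theorem 2 and Section 3 proves Theorem 3. The two proofs are independent. The algorithms are in Section 4.

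## 2. Lower Bound (Proof of Theorem 2)

By fixing its coins, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $Q\le n^d$ distinct queries $e_1,\dots,e_Q$, with answers $x=(x_1,\dots,x_Q)$. Under $\mathbb P_0$ the answers are independent with law $f_-$. All estimates below are uniform over algorithms.

We switch the cluster off once some part of it has received too much attention. Let $\rho=k/n$ and fix a constant $\eta>0$. For $U\subseteq[n]$ put
$$\mu_u(U)=s\sum_{v\le u}\rho^{2|e_v\setminus U|}.$$
A set $T$ is *quiet at time $u$* if
$$\mu_u(U)\le n^{-\eta}(|U|+1)\qquad\text{for all }U\subseteq T.$$
This property depends only on $T$ and $x_1,\dots,x_{u-1}$. It passes to subsets of $T$ and to earlier times.

Query $u$ is *active for $T$* if $e_u\subseteq T$ and $T$ is quiet at time $u$. Let $X(T)$ be the number of such queries, and define
$$\Lambda_T=\prod_{u\text{ active for }T}L(x_u),\qquad Z_A=\mathbb E_S[\Lambda_S\mid A\subseteq S].$$
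Here $S$ is a uniform $k$-set, so $Z_A$ is a function of $x$. Note that $\mathbb E_0\Lambda_T=1$. Theorem 2 will follow from a general statement, valid for every budget.

**Lemma 1.** *For every fixed integer $J\ge2$, we have $\mathbb E_0Z_A^J\le1+o(1)$, uniformly over sets $A$ with $|A|\le d$.*

The $J$th moment involves $J$ copies of the cluster, and it is governed by the queries inside their overlaps. These queries are counted under a tilted law in which all the copies are planted, so an adaptive algorithm might steer toward the overlaps. We bound its ability to do so by a small power of a similar moment with $2J$ copies. After a constant number of such doublings, a trivial estimate suffices.

*Proof of Lemma 1.*

**Step 1: A sparse random set has few active queries.** Call a random set $T\supseteq A$ *$c$-spread* if $\Pr(V\subseteq T)\le(c\rho^2)^{|V\setminus A|}$ for all $V$, where $c\ge1$ is a constant. We claim that for such $T$, every fixed $x$, and large $n$,
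$$\mathbb E_T\exp\big(n^{\eta/2}sX(T)\big)\le2. \tag{2}$$

The quantity $X(T)^t$ counts $t$-tuples $(u_1,\dots,u_t)$ of active queries. At the cost of a factor $t$, we count only tuples in which $u_1$ is largest. Put $U_i=A\cup e_{u_1}\cup\dots\cup e_{u_i}$. If the tuple is counted, then $U_0,\dots,U_t$ are all quiet at time $u_1$, which is a condition not involving $T$. Also $U_t\subseteq T$, which has probability at most
$$\prod_{i=1}^t c^d\rho^{2|e_{u_i}\setminus U_{i-1}|}.$$

Sum this over $u_t,u_{t-1},\dots,u_2$ in turn. Since $|U_{i-1}|\le dt$, each sum contributes at most
$$c^d\mu_{u_1}(U_{i-1})/s\le 2dt\,c^dn^{-\eta}/s.$$
The last sum, over $u_1$, runs over the initial segment of times at which $A$ is quiet, and obeys the same bound. Using $t\le2^t$ and $t^t\le e^tt!$, we get
$$\mathbb E_T(sX(T))^t/t!\le(4ed\,c^dn^{-\eta})^t.$$
Summing the exponential series gives (2).

**Step 2: Doubling a tuple of clusters.** Let $\mathbf S=(S_1,\dots,S_m)$, with $m\ge2$, be a random tuple of $k$-sets containing $A$. Let $I$ be the set of elements that lie in at least two of them. Call $\mathbf S$ *$c$-regular* if $I$ is $c$-spread and the law of $\mathbf S$ is invariant under the permutations of $[n]$ that fix $A$ pointwise.

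A tuple of $J$ independent uniform $k$-sets containing $A$ is $J^2$-regular. To see this, assign to each element of $V\setminus A$ a pair of sets that should contain it, and take a union bound over assignments.

The *pattern* of $\mathbf S$ is $\Pi=(S_a\cap I)_{a\le m}$. It determines $I$ and all pairwise intersections. Let $\mathbf S'$ be the $2m$-tuple obtained by drawing $\Pi$ and then two conditionally independent copies of $\mathbf S$ given $\Pi$. We claim that if $\mathbf S$ is $c$-regular, then $\mathbf S'$ is $(c+m^2)$-regular.

Invariance is inherited from $\mathbf S$. The overlap set of $\mathbf S'$ is $I'=I\cup(G_1\cap G_2)$, where $G_i$ consists of the elements covered exactly once in copy $i$. Given $\Pi$, the sets $G_1,G_2$ are independent. Each has size at most $mk-|I|$, and has a law invariant under permutations of $[n]\setminus I$. Hence each contains a given set $V$ with conditional probability at most $(m\rho)^{|V|}$. For $V$ disjoint from $A$, it follows that
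$$\Pr(V\subseteq I')\le\sum_{V_1\subseteq V}(c\rho^2)^{|V_1|}(m\rho)^{2|V\setminus V_1|}=\big((c+m^2)\rho^2\big)^{|V|},$$
as claimed.

**Step 3: The doubling inequality.** In this step $\mathbf S$ is $c$-regular, $m$ and $c$ are constants, and $x\sim\mathbb P_0$ is independent of $\mathbf S$. Put
$$\Phi(\mathbf S)=\mathbb E\prod_{a\le m}\Lambda_{S_a},\qquad \lambda=n^{\eta/4}.$$
We show that, for large $n$,
$$\Phi(\mathbf S)\le\big(2\Phi(\mathbf S')\big)^{1/\lambda}. \tag{3}$$

Let $m_u$ be the number of indices $a$ such that query $u$ is active for $S_a$, and let $\psi(i)=\mathbb E_{f_-}L^i$. Then
$$\prod_a\Lambda_{S_a}=M\prod_u\psi(m_u),\qquad\text{where}\quad M=\prod_u\frac{L(x_u)^{m_u}}{\psi(m_u)}.$$
For a fixed tuple, $m_u$ is determined by the earlier answers. Therefore $\mathbb EM=1$.

We have $\psi(0)=\psi(1)=1$. Jensen's inequality and a Taylor expansion at $L=1$ give $1\le\psi(i)\le1+i^2B^is$. A query active for both $S_a$ and $S_b$ is active for $S_a\cap S_b$. Consequently
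$$M\le\prod_a\Lambda_{S_a}\le Me^Y,\qquad\text{where}\quad Y=m^2B^ms\sum_{a<b}X(S_a\cap S_b).$$

The variable $Y$ depends only on $(\Pi,x)$. So, with $\bar M=\mathbb E[M\mid\Pi,x]$, Hölder's inequality gives
$$\Phi(\mathbf S)\le\mathbb E[\bar Me^Y]\le(\mathbb E\bar M)^{1-2/\lambda}\,(\mathbb E\bar M^2)^{1/\lambda}\,(\mathbb Ee^{\lambda Y})^{1/\lambda}.$$
Here $\mathbb E\bar M=1$. The bound $M\le\prod_a\Lambda_{S_a}$ and the definition of $\mathbf S'$ give $\mathbb E\bar M^2\le\Phi(\mathbf S')$. Finally, each $S_a\cap S_b$ is $c$-spread, and $\lambda m^2B^m\binom m2\le n^{\eta/2}$ for large $n$. Convexity and (2) then give $\mathbb Ee^{\lambda Y}\le2$. This proves (3).

**Step 4: Iterating.** Start from $J$ independent sets, for which $\Phi=\mathbb E_0Z_A^J$. Apply (3) a constant number $i=\lceil4(d+1)/\eta\rceil$ of times. Any $m$-tuple satisfies $\Phi\le B^{mQ}$, so
$$\ln\mathbb E_0Z_A^J\le\frac{\ln2}{\lambda-1}+\lambda^{-i}\,2^iJn^d\ln B=o(1).\qquad\blacksquare$$

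*Proof of Theorem 2.* By genericity, there is $\epsilon>0$ such that $\theta\le\theta_j-\epsilon$ for every feasible $j$, and $\delta_j\ge(j-1)_+\beta+\epsilon$ for every other $j$. Take $\eta=\epsilon/8$.

Let $\tilde{\mathbb P}$ be the law in which $S$ is uniform and $x$ has density $\Lambda_S$ with respect to $\mathbb P_0$. The marginal density of $x$ is $Z_\emptyset$. By Lemma 1 with $J=2$, this marginal is within $o(1)$ of $\mathbb P_0$ in total variation. The joint densities of $(S,x)$ under $\tilde{\mathbb P}$ and $\mathbb P_1$ agree whenever $S$ is quiet at time $Q$. It remains to show that this event has $\tilde{\mathbb P}$-probability $1-o(1)$.

Let $\deg(A)$ be the number of queries containing $A$, and let $D_j=\sum_{A\subseteq S,\,|A|=j}\deg(A)$. Take $J=\lceil d/\eta\rceil+1$ and use $Z_A\le n^\eta+n^{-\eta(J-1)}Z_A^J$. By Lemma 1,
$$\tilde{\mathbb E}D_j\le\rho^j\sum_{|A|=j}\mathbb E_0[Z_A\deg(A)]\le\rho^jQ\,(2^dn^\eta+2).$$
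By Markov's inequality, with probability $1-o(1)$ we have $D_j\le n^{2\eta}\rho^jQ$ for all $0\le j\le d$.

Assume this, and let $U\subseteq S$. Then $\mu_Q(U)\le\sum_{j=0}^d t_j$, where
$$t_j:=s\rho^{2(d-j)}\sum_{A\subseteq U,\,|A|=j}\deg(A)\le n^{o(1)}\min\Big\{|U|^jn^{-\delta_j},\ n^{\theta-\theta_j+\tau_j+2\eta}\Big\}.$$
The first bound uses $\deg(A)\le n^{d-j}$, with the convention $0^0=1$. The second uses the bound on $D_j$. There are three cases.

- If $j$ is not feasible, the first bound and $|U|\le k$ give $t_j\le n^{-\epsilon+o(1)}(|U|+1)$.
- If $j$ is feasible and $|U|+1\ge n^{\tau_j-\epsilon/2}$, the second bound gives $t_j\le n^{-2\eta+o(1)}(|U|+1)$.
- If $j$ is feasible and $|U|+1<n^{\tau_j-\epsilon/2}$, then $\tau_j>0$. Hence $j\ge2$ and $\delta_j=(j-1)\tau_j$, and the first bound gives $t_j\le n^{-\epsilon/2+o(1)}|U|$.

Thus $\mu_Q(U)\le n^{-\eta}(|U|+1)$ for all $U\subseteq S$ when $n$ is large, so $S$ is quiet at time $Q$. $\blacksquare$

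## 3. Lower Bound for Efficient Algorithms (Proof of Theorem 3)

We map the $n$ elements secretly onto the vertices of a smaller planted clique instance. Each bit of that instance supplies a limited number of simulated scores. The simulation can fail in two ways: a supply runs out, or the algorithm concentrates on a small subset of the cluster. We show that either failure lets us detect the clique.

### 3.1. Parameters and tools

Since $\beta>1/2$, the numbers $\delta_j$ increase with $j$. Let $j^*\le d-1$ be the largest easy level, so that $\theta_{\rm poly}=\theta_{j^*}$. If no level is easy, put $j^*=0$ and note that $\theta_0=d+\delta_0>d$. In either case $Q\le n^{\theta_{j^*}-\epsilon}$ for some $\epsilon>0$. Decrease $\epsilon$ so that $\epsilon\le1-\beta$, that $\epsilon\le\delta_j$ for $j^*<j<d$, and that $\epsilon\le\alpha$ if $\alpha>0$.

Fix the constants
$$\eta=\frac{\epsilon}{10d},\qquad g=2d+2,\qquad t=\lceil g/\eta\rceil,\qquad D=(dt+1)^d.$$
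Let $b=\lceil n^{2\beta-1+\eta}\rceil$. Write $k=\kappa b+b_0$ and $n-b_0=Nb+b_1$ with $0\le b_0,b_1<b$. Then
$$\kappa=n^{1-\beta-\eta+o(1)},\qquad N=n^{2(1-\beta)-\eta+o(1)},\qquad \kappa^2/N=n^{-\eta+o(1)}. \tag{4}$$
Finally, put
$$r=\max\{2D,\lceil n^{\alpha-\eta}\rceil\},\qquad R=\lceil\kappa^{j^*}n^\eta\rceil,\qquad M=\lceil Nn^{-2\eta}\rceil,$$
and $\Delta_j=\lceil rn^{-\eta}N^{d-j}\rceil$ for $1\le j\le j^*$. Substitution gives, for large $n$,
$$\frac{RQ}{rN^d}\le n^{(d+2)\eta-\epsilon+o(1)}\le n^{-\epsilon/2}. \tag{5}$$

**Lemma 2.** *There are a constant $\gamma\in(0,1/2]$ and an efficient randomized map from a bit to $r$ scores with the following properties. On input $1$, the output is within $O(n^{-g})$ of $f_+^{\otimes r}$ in total variation. On a $\mathrm{Bernoulli}(\gamma)$ input, it is within $O(n^{-g})$ of $f_-^{\otimes r}$. If $\sup L\to1$, we may take $\gamma=1/2$.*

*Proof.* Let $J=\max\{2D,\lceil4g/\eta\rceil\}$. Choose a constant $a>0$ with $L-1\le a$ for large $n$, and a rational $\gamma\le\min\{1/2,e^{-Ja}\}$. If $\sup L\to1$, take $a=(\ln2)/J$ and $\gamma=1/2$.

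Let $\omega$ be the probability under $f_+^{\otimes r}$ that $\prod_iL(x_i)>1/\gamma$. This event forces $\sum_iY_i>Ja$, where $Y_i=L(x_i)-1$. If $\alpha=0$, then $r=2D\le J$, so $\omega=0$.

If $\alpha>0$, then $rs\le n^{-\eta+o(1)}$. For $\lambda>0$ and $y\le a$ we have $e^{\lambda y}\le1+\lambda y+y^2e^{\lambda a}/a^2$. Choose $\lambda$ with $e^{\lambda a}=n^{\eta/4}$. By (1),
$$\mathbb Ee^{\lambda\sum_iY_i}\le\exp\big(rs(\lambda+Bn^{\eta/4}/a^2)\big)\le2.$$
Hence $\omega\le2n^{-J\eta/4}\le2n^{-g}$.

Let $\phi(x)=\gamma\prod_iL(x_i)$ if this is at most $1$, and $\phi(x)=0$ otherwise. On input $z$, repeatedly draw $x\sim f_-^{\otimes r}$ and $y\sim\mathrm{Bernoulli}(\phi(x))$ until $y=z$, and output $x$.

On input $1$, the output is $f_+^{\otimes r}$ conditioned on an event of probability $1-\omega$. Since $\Pr(y=1)=\gamma(1-\omega)$, a $\mathrm{Bernoulli}(\gamma(1-\omega))$ input gives exactly $f_-^{\otimes r}$. Both errors are therefore at most $\omega$. Stopping after $n$ attempts adds an exponentially small error. $\blacksquare$

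**Lemma 3.** *Let $F$ be a $d$-uniform hypergraph, and let $\Gamma$ be a random vertex set with $\Pr(V\subseteq\Gamma)\le\sigma^{|V|}$ for all $V$. Suppose that for $0\le j<d$ every $j$-set lies in at most $\mu\sigma^{j-d}$ edges. Then $\Gamma$ contains $r$ or more edges with probability at most $(2D\mu/r)^t$.*

*Proof.* Count sequences of $t$ edges inside $\Gamma$ in which no edge is contained in the union of the earlier ones. That union $U$ has at most $D$ subsets of size at most $d$. So if $\Gamma$ contains $r\ge2D$ edges, there are at least $(r/2)^t$ such sequences.

Grouping edges by their intersection with $U$ gives $\sum_{e\not\subseteq U}\sigma^{|e\setminus U|}\le D\mu$. The expected number of sequences is thus at most $(D\mu)^t$. Apply Markov's inequality. $\blacksquare$

**Lemma 4.** *Let $1\le j\le d$, and let $\mathcal U$ be a family of $j$-subsets of $[N]$ with $j!\,|\mathcal U|\le M^j$. In polynomial time we can list sets of size at most $M+d$ such that every $C$ with $|C|\ge j$ and $\binom Cj\subseteq\mathcal U$ is contained in a listed set.*

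*Proof.* For $j=1$, list the union of $\mathcal U$. For $j\ge2$, call a $(j-1)$-set $A$ light if at most $M$ members of $\mathcal U$ contain it. For each light $A$, list $A\cup\{v:A\cup\{v\}\in\mathcal U\}$. This covers every $C$ that has a light subset. For any other $C$, all its $(j-1)$-subsets belong to the family $\mathcal U'$ of sets that are not light. Since $|\mathcal U'|\le j|\mathcal U|/M$, we can recurse on $\mathcal U'$. $\blacksquare$

### 3.2. The reduction

*Proof of Theorem 3.* Suppose that an efficient algorithm $\mathrm{ALG}$ has advantage at least a positive constant for infinitely many $n$. Passing to a subsequence, there are constants $\vartheta$ and $\xi>0$ with
$$\mathbb P_0(\text{accept})\le\vartheta-\xi,\qquad \mathbb P_1(\text{accept})\ge\vartheta+2\xi.$$
We may assume that $\mathrm{ALG}$ never repeats a query.

Take $\gamma$ from Lemma 2. We construct an efficient test, with advantage $1-o(1)$, for a clique of size $\kappa+d-1$ in a hypergraph on $N+d-1$ vertices. By (4), this contradicts $\mathrm{PC}_d(\gamma)$.

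**Step 1: The test.** A *guess* is a sequence of distinct vertices $v_1,\dots,v_{d-1},o,o'$. We try all guesses, of which there are at most $n^{d+1}$, and accept if any guess leads to acceptance.

Given a guess, identify the vertices other than $v_1,\dots,v_{d-1}$ with $[N]$. A *cell* is a nonempty set $c\subseteq[N]$ of size at most $d$. There are at most $n^d$ cells. Let $z_c$ indicate whether $c\cup\{v_1,\dots,v_{d-|c|}\}$ is a hyperedge. Distinct cells use distinct bits of the input. Apply Lemma 2 independently to each $z_c$, obtaining a *tape* of $r$ scores for every cell.

Now run $\mathrm{ALG}$ a total of $R$ times with fresh coins. The runs share the tapes, and no tape entry is used twice. For each run, draw a new map $h:[n]\to[N]$, uniformly subject to the following constraint: $o$ has $b+b_0$ preimages, $o'$ has $b+b_1$, and every other vertex has $b$.

Within a run, a $j$-set with $1\le j\le j^*$ becomes a *hub* once $\Delta_j$ answered queries contain it. A query containing a hub is answered with a fresh sample from $f_-$. Any other query $e$ is *served*: it receives the next unused entry on the tape of the cell $h(e)$.

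Let $\mathcal U_j$ collect, over all runs, the images $h(A)$ of size $j$ of hubs $A$ of size $j$. A run has at most $2^dQ/\Delta_j$ such hubs. By (5),
$$j!\,|\mathcal U_j|\le d!\,2^dn^{\eta-\epsilon/2}N^j\le M^j.$$
So Lemma 4 applies to each $\mathcal U_j$. Let $G$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $z_{\{i,i'\}}-\gamma$.

The guess leads to acceptance in any of three cases:

1. Some tape is asked for more than $r$ entries. In this case we stop at once.
2. At least $\vartheta R$ runs accept.
3. For some set $T$ listed by Lemma 4, the principal submatrix $G_T$ has an eigenvalue of at least $\kappa/3$.

In the analysis we use *ideal tapes*. These are independent infinite sequences of independent samples, with law $f_+$ for cells inside the clique and $f_-$ for all other cells. With ideal tapes we let all runs finish, even if case 1 occurs. Under the null hypothesis, or under the correct guess defined in Step 3, the real tapes are within $O(n^{d-g})$ in total variation of the length-$r$ prefixes of the ideal ones.

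**Step 2: The test rejects when there is no clique.** Fix a guess and use ideal tapes. Every answer is a fresh sample from $f_-$, whatever the maps are. So the runs are independent copies of $\mathrm{ALG}$ under $\mathbb P_0$, and their transcripts are independent of the maps. By Hoeffding's inequality, case 2 has probability at most $\exp(-2\xi^2n^\eta)$.

For case 1, condition on the transcripts. Let $F$ be the hypergraph of served queries on $[R]\times[n]$, with one copy of $[n]$ for each run. Fix a cell $c$, and let $\Gamma$ be the set of elements mapped into $c$. It satisfies the condition of Lemma 3 with $\sigma=2db/n\le2d/N$. We can take $\mu=O(rn^{-\eta})$, for the following reasons.

- For $j=0$, the hypergraph has at most $RQ$ edges, and (5) applies.
- For $1\le j\le j^*$, each $j$-set lies in at most $\Delta_j$ served queries.
- For $j^*<j<d$, each $j$-set lies in at most $n^{d-j}$ queries, and $(n\sigma)^{d-j}\le n^{\alpha-\delta_j+d\eta+o(1)}\le rn^{-\eta}$.

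Each request to the tape of $c$ comes from an edge of $F$ inside $\Gamma$. By Lemma 3, this tape runs out with probability $O(n^{-g})$. Summing over cells and guesses, and returning to real tapes, cases 1 and 2 have total probability $O(n^{2d+1-g})=o(1)$.

For case 3, we bound all sets $T$ of size $M+d$ at once; smaller sets follow by inclusion. For a fixed unit vector $y$, Hoeffding's inequality gives $\Pr(|y^\top G_Ty|\ge u)\le2e^{-u^2}$. The unit sphere has a $1/4$-net of size at most $9^{M+d}$, and $\|G_T\|$ is at most twice the maximum of $|y^\top G_Ty|$ over this net. Thus case 3 has probability at most
$$2(9N)^{M+d}e^{-\kappa^2/36}.$$
Since $\kappa^2/M=n^{\eta+o(1)}$, this remains $o(1)$ after summing over guesses.

**Step 3: The test accepts when there is a clique.** Condition on the clique. Consider the first guess in which $v_1,\dots,v_{d-1},o$ belong to it and $o'$ does not. Let $C\subseteq[N]$ be the set of the $\kappa$ clique vertices in $[N]$. If a listed set contains $C$, then case 3 holds, because $G_C$ has the eigenvalue $(1-\gamma)(\kappa-1)\ge\kappa/3$.

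So it suffices to show that, with probability $1-o(1)$, case 1 holds, or case 2 holds, or a listed set contains $C$. This event is determined by our coins and the first $r$ entries of each tape. We may therefore use ideal tapes.

The runs are now independent and identically distributed. In each, $S=h^{-1}(C)$ is a uniform set of size exactly $\kappa b+b_0=k$. An answer has law $f_+$ if the query is served and lies inside $S$, and law $f_-$ otherwise. In particular, the transcript depends on $h$ only through $S$. Let $\pi$ be the probability that a run creates a hub contained in $S$.

Suppose first that $\pi\le\xi$. Until such a hub appears, a query containing a hub is not inside $S$, so every answer has the law it would have under $\mathbb P_1$. A run therefore accepts with probability at least $\vartheta+2\xi-\pi\ge\vartheta+\xi$. Case 2 then holds with probability $1-o(1)$.

Suppose instead that $\pi>\xi$. For some $1\le j\le j^*$, a run creates a hub of size $j$ inside $S$ with probability at least $\xi/d$. Let $A$ be the first one. Given $S$ and the transcript, $h$ restricted to $S$ is uniform among maps onto $C$ with the prescribed numbers of preimages. For each $j$-set $c\subseteq C$, the conditional probability that $h(A)=c$ is thus at least $(b/k)^j\ge(2\kappa)^{-j}$. Since $R\ge\kappa^jn^\eta$,
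$$\Pr\Big(\tbinom Cj\not\subseteq\mathcal U_j\Big)\le\kappa^j\exp\Big(-\frac{\xi n^\eta}{d2^d}\Big)=o(1).$$
By Lemma 4, a listed set contains $C$ with probability $1-o(1)$. $\blacksquare$

## 4. Algorithms (Proof of Theorem 1)

Fix a feasible level $j$. If it is easy, let $a=j$. Otherwise $j\ge2$ and $\tau_j<\beta$. In that case choose $\zeta>0$ with $d\zeta<\min\{\beta-\tau_j,\theta-\theta_j\}$, and let $a=\lceil n^{\tau_j+\zeta}\rceil$. Put
$$T=\Big\lceil\frac{(a+1)K^{2(d-j)}\ln^2n}{s\binom aj}\Big\rceil,\qquad \nu=\binom ajT,\qquad y=\frac{\nu s}{8K^{d-j}}.$$

### 4.1. The level-$j$ test

**Phase 1. Sampling.** Choose a uniform set $V\subseteq[n]$ of size $\lceil aK\ln n\rceil$. Choose a uniform family $\mathcal E$ of $T$ distinct $(d-j)$-subsets of $[n]\setminus V$.

**Phase 2. Querying.** Query $A\cup E$ for every $A\in\binom Vj$ and every $E\in\mathcal E$.

**Phase 3. Scanning.** Accept if some $U\in\binom Va$ satisfies
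$$\Sigma(U):=\sum_{A\in\binom Uj}\sum_{E\in\mathcal E}\big(L(w_{A\cup E})-1\big)\ge y.$$

### 4.2. Analysis

We first check that $\mathcal E$ exists and count the queries. In all cases $|V|=o(n)$ and $K^{2(d-j)}/s=n^{d-j+\delta_j+o(1)}$.

If $j$ is easy, then $T=o(n^{d-j})$. The number of queries is $O(K^{2d-j}\ln^{j+2}n/s)$, and the scan takes polynomial time because $a$ is constant.

If $j$ is not easy, then $T=n^{d-j-(j-1)\zeta+o(1)}$ for $j<d$, and $T=1$ for $j=d$. The number of queries is at most $|V|^jn^{d-j}=n^{\theta_j+j\zeta+o(1)}\le n^\theta$.

Under $\mathbb P_0$, each $\Sigma(U)$ is a sum of $\nu$ independent centered terms, each of variance $s$ and absolute value at most $B$. Since $y\le\nu s$, Bernstein's inequality gives
$$\mathbb P_0(\Sigma(U)\ge y)\le\exp\Big(-\frac{y^2}{3B\nu s}\Big)\le\exp\Big(-\frac{(a+1)\ln^2n}{192B}\Big).$$
A union bound over at most $n^a$ sets shows that the test accepts with probability $o(1)$.

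Under $\mathbb P_1$, with probability $1-o(1)$ we have $|V\cap S|\ge a$ and $|S\setminus V|=(1-o(1))k$. Given this, the number of members of $\mathcal E$ inside $S$ is hypergeometric with mean at least $T/(2K^{d-j})$. For $j<d$ this mean tends to infinity, so Chebyshev's inequality shows that the number is at least $T/(4K^{d-j})$ with probability $1-o(1)$. For $j=d$ the same bound is trivial.

Condition on these events and fix an $a$-set $U\subseteq V\cap S$. By (1), $\Sigma(U)$ has mean at least $2y$ and variance at most $B\nu s$. It falls below $y$ with probability at most $B\nu s/y^2\le64B/\ln^2n$. This proves Theorem 1. $\blacksquare$

**Discussion.** For generic parameters, adaptivity saves at most a factor $n^{o(1)}$. This is unconditional when computation is unlimited, and holds for efficient algorithms under the hypotheses of Theorem 3.

Several questions remain. We have not determined logarithmic factors or the behavior on the boundary lines. Unbounded likelihood ratios, as in graphs where $p/q$ is a power of $n$, are outside our analysis. When $\sup L$ does not tend to $1$, we do not know whether the planted clique conjecture at density $1/2$ alone gives Theorem 3. Finally, recovering a faint cluster may cost polynomially more than detecting it, and its efficient query complexity is not settled here.
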